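# When Preference Losses Learn the Same Ranking: Link-Invariant Designs for Linear Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

DPO, IPO, cDPO and rDPO apply different links to one score. When each response has its own parameter, they learn the same ranking if the labelled pairs form a star or a complete graph. We determine what happens when responses share parameters. Scores and true utilities are linear in $d$ bounded features, and labels are exact win probabilities. One condition on the features, which we call *balance*, decides each comparison. If it holds, every admissible convex link orders the comparison correctly under every labelling function. If it fails, then under any regular labelling function any two of the four methods order it oppositely for some utility. For $d\ge9$ we classify the designs, discrete or continuous, that are balanced on an irreducible set of comparisons containing the labelled ones. There are four families: stars, all-pairs designs, a signed version of all pairs, and elliptical laws. The root system $E_8$ shows that the list is incomplete for $d=8$. We also measure the disagreement. Under Bradley–Terry labels, Gaussian utilities and equal leverage, the root-mean-square probability that DPO and IPO order a labelled pair differently is bounded by a fourth-moment statistic of the design. The bound is tight under an explicit clustering condition, and the rate on $N$ pairs is then at least of order $\sqrt{d/N}$.

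## 1 Introduction

Many preference objectives keep the score of DPO (Rafailov et al., 2023) and replace its *link*, the loss applied to the difference of two scores. IPO (Azar et al., 2024), cDPO (Mitchell, 2023) and rDPO (Chowdhury et al., 2024) are examples. Anonymous (2026) shows that the set of labelled pairs, the *design*, controls whether this replacement changes the learned ranking. A chain can make the links disagree, while a star or a complete design cannot.

That analysis gives each response a free score, and it lists parameter sharing as a limitation. With shared parameters a label moves the scores of responses it does not mention, so the comparison graph no longer describes the problem. We take the score and the true utility to be linear in $d$ features, use exact labels, and ask four questions.

**Question 1.** *Can the features alone certify that the link does not matter?*

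Yes, one comparison at a time. The certificate is necessary as well as sufficient, and it mentions neither the link nor the labels (Section 3).

**Question 2.** *Which designs pass?*

For $d\ge9$ and an irreducible set of comparisons that contains the labelled ones, exactly four families do (Section 4). Three of them are tabular up to sign and scale. The fourth is elliptical and cannot be a finite dataset.

**Question 3.** *How often do two links disagree on other designs?*

For DPO and IPO, with Bradley–Terry labels, Gaussian utilities and equal leverage, we give an upper bound. We match it when the design is weakly clustered. The rate on $N$ labelled pairs is then at least of order $\sqrt{d/N}$, although the labels carry no noise (Section 5).

**Question 4.** *Can a nonlinear model avoid the certificate?*

Not if it is smooth and locally identifiable and must be correct under every regular labelling function. Its tangent features must then pass the same test (Proposition 1).

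## 2 What a design is made of

**Score and margin.** A response $y$ to a prompt $x$ has features $\phi(x,y)\in\mathbb R^d$ and score $\langle\vartheta,\phi(x,y)\rangle$. Up to a per-prompt shift, this is DPO's score for the policy $\pi_\vartheta\propto\pi_{\rm ref}\exp(\langle\vartheta,\phi\rangle/\beta)$. A pair enters training only through $X=\phi(x,y)-\phi(x,y')$, and its margin is $\langle\vartheta,X\rangle$.

**Design and labels.** The design $\nu$ is the law of $X$, with each pair listed in random order. Pair weights are absorbed in $\nu$. The true utility has parameter $\theta$, and the first response wins with probability $F(\langle\theta,X\rangle)$. We call $F$ the *labelling function*. A link $\ell$ gives the loss

$$\mathcal L(\vartheta)=\mathbb E\big[F(\langle\theta,X\rangle)\,\ell(\langle\vartheta,X\rangle)+F(-\langle\theta,X\rangle)\,\ell(-\langle\vartheta,X\rangle)\big],\tag{1}$$

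with minimiser $\hat\theta$. A *comparison* is the feature difference $\alpha\neq0$ of any pair, labelled or not. It is *ordered correctly* if $\operatorname{sign}\langle\alpha,\hat\theta\rangle=\operatorname{sign}\langle\alpha,\theta\rangle$.

An invertible linear change of features leaves all fitted margins unchanged. We therefore work in *whitened* coordinates, where $\mathbb E XX^\top=I$.

## 3 A certificate for a comparison

Cut feature space into lines parallel to $\alpha$. The design is *balanced along* $\alpha$ if its centre of mass on each line is orthogonal to $\alpha$. For a finite dataset this is a finite computation, and one unbalanced line is a witness of failure.

**Result 1.** *If the design is balanced along $\alpha$, every admissible link orders $\alpha$ correctly, for every utility and labelling function. Otherwise, under every regular labelling function, any two of DPO, IPO, cDPO and rDPO order $\alpha$ oppositely for some arbitrarily small utility.*

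Theorem 1 is the formal version. The admissible links include these four, the shifted logistic link and the exponential link. Bradley–Terry and Thurstone labels are regular. Agreement of two methods under one labelling function thus forces all of them to be correct under all labelling functions.

The certificate can fail on pairs that were themselves labelled. Suppose there are more than $d$ labelled directions and no three lie in a plane. Two of them are not orthogonal, and each is unbalanced along the other.

## 4 Which designs pass

Fix a set of comparisons that contains the labelled ones. It is *irreducible* if it does not lie in the union of two complementary proper subspaces. The set of all pairs of responses to one prompt is irreducible in its span. A reducible set splits the loss into independent problems, which can be treated separately.

**Result 2.** *For $d\ge9$ and an irreducible set of comparisons containing the labelled ones, the link is irrelevant to the ranking exactly in the four cases of Table 1.*

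Table 1: The link-invariant designs. In the first three rows the pairs may also carry a random scale. Theorem 2 gives the exact laws.

| Family | Labelled pairs | Comparisons protected |
|---|---|---|
| Star | $v_i$ against an anchor at $0$ | multiples of $v_i$ and $v_i\pm v_j$ |
| All pairs | two independent draws from one law on $v_0,\dots,v_d$ | multiples of $v_i-v_j$ |
| Signed pairs | two independent draws from one symmetric law on $\pm v_1,\dots,\pm v_d$, with an anchor term | multiples of $v_i$ and $v_i\pm v_j$ |
| Elliptical | a linear image of a rotation-invariant law | all |

The first three families protect at most $d^2$ directions. So if a finite dataset with $d\ge9$ is evaluated on an irreducible set of more than $d^2$ directions, including its own, the link changes the ranking for some utility.

**Why nine.** A design that is not elliptical must lie on finitely many lines. We sum one polynomial of the angle over all pairs of these lines. Balance makes the sum nonnegative in every plane. If the fourth moments are rotation invariant, the total is at most a positive multiple of $(d-1)(8-d)$. For $d\ge9$ the fourth moments therefore single out coordinates, and we recover the $v_i$ from them. For $d=8$ the uniform law on the roots of $E_8$ is balanced along 120 lines, so it is outside the list.

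## 5 How often two links disagree

Suppose all labelled pairs have the same leverage, so that $x=X/\sqrt d$ is a unit vector. With $x,x',x''$ independent, put

$$D^2=d\,\mathbb E\langle x,x'\rangle^4,\qquad \lambda=\frac{d\,\mathbb E[\langle x,x'\rangle^2\langle x',x''\rangle^2\langle x'',x\rangle^2]}{\mathbb E\langle x,x'\rangle^4}.\tag{2}$$

The number $\lambda\in(0,1]$ is a clustering coefficient of the squared correlations. A design with $N$ pairs has $D^2\ge d/N$.

**Result 3.** *Assume equal leverage, Bradley–Terry labels and isotropic Gaussian utilities of any fixed strength. The root-mean-square probability that DPO and IPO order a labelled pair differently is $O(D)$. It is of order $D$ when $\lambda$ is bounded away from an explicit threshold, on the lower side.*

The threshold (Theorem 3) tends to $1/3$ when preferences are weak or distinct pairs are nearly orthogonal. The value $1/3$ cannot be raised for weak preferences. The uniform law on the sphere has no disagreement and has $\lambda=(d+8)/(3d+6)$.

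The order $\sqrt{d/N}$ is attained. When $d$ is a power of 4, there are $d/2+1$ orthonormal bases in which vectors from different bases have inner product $\pm d^{-1/2}$ (Calderbank et al., 1997). Take $k$ of them, with $8\le k\le d/8$, so that $N=kd$. Then $D^2\le2d/N$ and $\lambda\le1/4$. For large $d$ the rate is $\Theta(\sqrt{d/N})$ throughout this range.

## 6 What this means in practice

- *Check the features as well as the graph.* Stars and complete designs owe their guarantee to affinely independent features.
- *Exact labels do not remove the choice of link.* On the designs covered by the lower bound, a disagreement rate of $\varepsilon$ needs at least order $d/\varepsilon^2$ distinct pairs.
- *Tuning the temperature does not help.* In a linear model it rescales $\hat\theta$ and changes no sign.

**Limitations.** We study population minimisers with realisable utilities. Irreducible pieces of dimension at most 8 are covered by Theorem 1 but are not classified. Theorem 3 needs equal leverage and averages over pairs in root mean square. For nonlinear models we prove necessity only.

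## 7 Related work

**Free scores.** Anonymous (2026, Proposition 4) treats stars, chains and equally weighted complete designs. Chen et al. (2026) show that IPO preserves strongly transitive orders when both responses are drawn independently from one law. These results give the sufficiency of the basic forms of the first two rows of Table 1. Ge et al. (2024) show that loss-based rules with linear rewards violate social-choice axioms when annotators differ. Here there is a single true utility.

**Regression with the wrong link.** Li & Duan (1989) show that convex fits recover the direction of $\theta$ when the covariates have linear conditional means. This covers the elliptical row, and our proof of Theorem 1(a) adapts their conditioning argument. Eaton (1986) shows that linear conditional means in all directions characterise elliptical laws. A ranking constrains only the directions being compared, which is why more families appear. Hall & Li (1993) prove approximate linearity in high dimension, in the spirit of the upper bound in Theorem 3.

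**Root systems.** For finite designs, balance along the labelled pairs is a weaker form of the trigonometric $\vee$-condition of Feigin (2009), which descends from the $\vee$-systems of Veselov (1999). The product weights of the two middle families are known examples there (Chalykh & Veselov, 2001; Alkadhem & Feigin, 2021). De Borbon et al. (2026) prove that real $\vee$-systems are simplicial. De Borbon & Veselov (2026) prove that the irreducible ones fall into finitely many projective classes in each rank at least three. We use neither result, and we do not assume finite support.

Several of our tools have precedents. De Borbon et al. (2026) compare a quadratic energy with its parts in planes. Polynomial bounds for spherical configurations go back to Delsarte et al. (1977). Weighted power sums appear in Sergeev & Veselov (2004). The pattern of classical families with exceptions ending at $E_8$ is familiar from Cameron et al. (1976).

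## 8 Conclusion

For linear scores, whether the link changes the learned ranking is a property of the features alone. In dimension at least nine the irreducible designs on which it never does can be listed, and a finite dataset is on the list only if it is essentially tabular. It remains open to determine the disagreement rate for strongly clustered designs, and for designs with unequal leverage.

## References

Alkadhem, M. and Feigin, M. Trigonometric ∨-systems and solutions of WDVV equations. *J. Phys. A*, 2021. arXiv:2009.11682.

Anonymous. Graded equivalence certificates for preference optimisation. Under review, 2026.

Azar, M. G. et al. A general theoretical paradigm to understand learning from human preferences. *AISTATS*, 2024.

Bochnak, J., Coste, M. and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.

Calderbank, A. R., Cameron, P. J., Kantor, W. M. and Seidel, J. J. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.*, 1997.

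Cameron, P. J., Goethals, J.-M., Seidel, J. J. and Shult, E. E. Line graphs, root systems, and elliptic geometry. *J. Algebra*, 1976.

Chalykh, O. and Veselov, A. P. Locus configurations and ∨-systems. *Phys. Lett. A*, 2001.

Chen, Y., He, Y., Jordan, M. I. and Yao, F. How sampling shapes LLM alignment. arXiv:2602.12180, 2026.

Chowdhury, S. R., Kini, A. and Natarajan, N. Provably robust DPO. *ICML*, 2024.

de Borbon, M., Panov, D. and Veselov, A. P. Euclidean ∨-systems and real PK arrangements. arXiv:2607.04859, 2026.

de Borbon, M. and Veselov, A. P. Finiteness theorem for the irreducible real ∨-systems. arXiv:2612.24131, 2026.

Delsarte, P., Goethals, J.-M. and Seidel, J. J. Spherical codes and designs. *Geom. Dedicata*, 1977.

Eaton, M. L. A characterization of spherical distributions. *J. Multivariate Anal.*, 1986.

Feigin, M. Trigonometric solutions of WDVV equations and generalized Calogero–Moser–Sutherland systems. *SIGMA*, 2009.

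Ge, L. et al. Axioms for AI alignment from human feedback. *NeurIPS*, 2024.

Hall, P. and Li, K.-C. On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.*, 1993.

Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

Li, K.-C. and Duan, N. Regression analysis under link violation. *Ann. Statist.*, 1989.

Mitchell, E. A note on DPO with noisy preferences and relationship to IPO. 2023.

Rafailov, R. et al. Direct preference optimization. *NeurIPS*, 2023.

Sergeev, A. N. and Veselov, A. P. Deformed quantum Calogero–Moser problems and Lie superalgebras. *Comm. Math. Phys.*, 2004.

Sidel'nikov, V. M. New bounds for densest packing of spheres in $n$-dimensional Euclidean space. *Mat. Sbornik*, 1974.

Veselov, A. P. Deformations of the root systems and new solutions to generalised WDVV equations. *Phys. Lett. A*, 1999.

**Guide to the appendix.** Appendix A contains the definitions and theorems. Appendix B proves them.

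## A Formal statements

### A.1 The certificate

**Definition 1 (Setting).**

- A *design* is the law $\nu$ of a bounded random vector $X\in\mathbb R^d\setminus\{0\}$ with $X\overset{d}{=}-X$ and $\mathbb EXX^\top=I$.
- A *labelling function* is a strictly increasing $F:\mathbb R\to(0,1)$ with $F(-z)=1-F(z)$. It is *regular* if it is $C^\infty$ near $0$ and $F'(0)>0$.
- A link is *admissible* if it is differentiable and strictly convex, and $\ell'(\Delta)+\ell'(-\Delta)<0$ for all $\Delta$.
- The four *standard links* are the following, with $m>0$ and $0<\epsilon<\frac12$. All are admissible.
  - DPO: $\ell_0(\Delta)=\log(1+e^{-\Delta})$.
  - IPO: $(\Delta-m)^2$.
  - cDPO: $(1-\epsilon)\ell_0(\Delta)+\epsilon\ell_0(-\Delta)$.
  - rDPO: $[(1-\epsilon)\ell_0(\Delta)-\epsilon\ell_0(-\Delta)]/(1-2\epsilon)$.

**Definition 2 (Balance).** Let $X_\perp$ be the projection of $X$ on $\alpha^\perp$. The design is *balanced along* $\alpha\ne0$ if $\mathbb E[\langle\alpha,X\rangle\mid X_\perp]=0$.

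**Theorem 1 (Certificate).**

*(a) If $\nu$ is balanced along $\alpha$, then for every admissible link, every labelling function and every $\theta$, the minimiser of (1) orders $\alpha$ correctly whenever it exists.*

*(b) If it is not, then for every regular $F$ and any two of the four standard links there are arbitrarily small $\theta$ at which both minimisers exist and give $\alpha$ margins of strictly opposite signs.*

**Proposition 1 (Smooth models).** *Let finitely many weighted labelled pairs have smooth margins $\Delta_j(\vartheta)$ with $\Delta_j(0)=0$, and labels $F(\Delta_j(\theta))$. Suppose the vectors $\pm\nabla\Delta_j(0)$ form a design. Let a further pair have a smooth margin $\Delta_0$ with $\Delta_0(0)=0$ and $\alpha=\nabla\Delta_0(0)\ne0$. Let $\hat\theta$ be the local minimiser near $0$ of the IPO loss with $m=1$. Suppose that for every regular $F$ we have $\operatorname{sign}\Delta_0(\hat\theta)=\operatorname{sign}\Delta_0(\theta)$ for all small $\theta$. Then the design is balanced along $\alpha$.*

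### A.2 The classification

For a symmetric measure $\rho$ on $\mathbb R\setminus\{0\}$, write $\rho[v]$ for its image under $r\mapsto rv$.

**Theorem 2 (Link-invariant designs).** *Let $d\ge9$. Let $\mathcal E\subset\mathbb R^d\setminus\{0\}$ be irreducible and contain $\operatorname{supp}\nu\setminus\{0\}$. The following are equivalent.*

*(i) For some regular $F$, some two of the four standard links give no vector of $\mathcal E$ opposite signs, for all $\theta$ near $0$.*

*(ii) Every admissible link orders all of $\mathcal E$ correctly, for every $F$ and $\theta$ at which its minimiser exists.*

*(iii) $\nu$ is balanced along every vector of $\mathcal E$.*

*(iv) One of the four cases below holds. In them $\mu_i>0$, the vectors $v_1,\dots,v_d$ form a basis in (S) and (B), and $v_0,\dots,v_d$ are affinely independent in (A).*

- *(S) $\nu=\sum_i\mu_i\tau[v_i]$, and $\mathcal E$ consists of multiples of the $v_i$ and $v_i\pm v_j$.*
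- *(A) $\nu=\sum_{0\le i<j\le d}\mu_i\mu_j\,\rho[v_i-v_j]$, and $\mathcal E$ consists of multiples of the $v_i-v_j$.*
- *(B) $\mathcal E$ is as in (S), and for a nonzero measure $\rho\ge0$ and a signed measure $\tau$,*
$$\nu=\sum_{i<j}\mu_i\mu_j\big(\rho[v_i-v_j]+\rho[v_i+v_j]\big)+\sum_i\big(\tfrac12\mu_i^2\rho[2v_i]+\mu_i\tau[v_i]\big).$$
- *(E) $\nu$ is rotation invariant.*

*For $d=8$, (iii) does not imply (iv).*

### A.3 The rate

**Theorem 3 (Disagreement rate).** *Let $|X|^2=d$ almost surely, let $F$ be logistic, and let $\theta\sim N(0,\kappa^2I/d)$ with $\kappa>0$. Let $\pi(\alpha)$ be the probability that DPO and IPO give $\alpha$ different signs, and put $\bar\pi=(\mathbb E\,\pi(X)^2)^{1/2}$. Define $D$ and $\lambda$ by (2). Let $\chi\le1$ bound $|\langle x,x'\rangle|$ over non-parallel points in the support of $x=X/\sqrt d$. There are constants $c_\kappa,C_\kappa>0$, depending only on $\kappa$, with the following properties.*

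*(a) $\bar\pi\le C_\kappa D$.*

*(b) If $\lambda<\frac13$ and $\delta=\sqrt{1-3\lambda}-(e^{\kappa^2}-1)\chi\sqrt\lambda$ is positive, then $\bar\pi\ge c_\kappa\delta^4D$.*

*If $\nu$ is supported on $N$ lines, then $D\ge\sqrt{d/N}$.*

## B Proofs

Put $f_k(\theta)=\mathbb E\langle\theta,X\rangle^k$. Call a polynomial $f$ *balanced along* $\alpha$ if $\partial_\alpha f=0$ on $\alpha^\perp$. Polynomials are dense in the continuous functions on a compact set. Hence $\nu$ is balanced along $\alpha$ exactly when

$$M_k(u)=\mathbb E[\langle\alpha,X\rangle\langle u,X\rangle^k]$$

vanishes on $\alpha^\perp$ for every $k$. Equivalently, every $f_k$ is balanced along $\alpha$. Note that $M_k=0$ on $\alpha^\perp$ for even $k$ by symmetry, and for $k=1$ by whitening.

### B.1 The certificate

*Proof of Theorem 1.* Take $|\alpha|=1$ and write $A=\langle\alpha,X\rangle$. A strictly convex function with a minimiser is coercive, so $\mathcal L$ also has a minimiser $\tilde\theta$ on $\alpha^\perp$. The gradient there is a multiple of $\alpha$. By strict convexity, $\langle\nabla\mathcal L(\tilde\theta),\hat\theta-\tilde\theta\rangle<0$ unless $\hat\theta=\tilde\theta$. Therefore

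$$\operatorname{sign}\langle\alpha,\hat\theta\rangle=-\operatorname{sign}\partial_\alpha\mathcal L(\tilde\theta).\tag{3}$$

(a) The function $\psi(\Delta,z)=F(z)\ell'(\Delta)-F(-z)\ell'(-\Delta)$ is strictly decreasing in $z$. Write $\theta=u+s\alpha$ with $u\perp\alpha$. Both $\Delta=\langle\tilde\theta,X\rangle$ and $z=\langle u,X\rangle$ are functions of $X_\perp$. Balance gives $\mathbb E[A\psi(\Delta,z)]=0$, so

$$\partial_\alpha\mathcal L(\tilde\theta)=\mathbb E\big[A\,(\psi(\Delta,z+sA)-\psi(\Delta,z))\big].$$

This has the sign of $-s$. Apply (3).

(b) Let $G=2F-1$ have Taylor coefficients $G_k$ at $0$, and put $a=G_1>0$. After rescaling $\vartheta$ and $\mathcal L$ by positive constants, each standard link has gradient

$$\mathbb E\big[(\varphi_\eta(\langle\vartheta,X\rangle)-G(\langle\theta,X\rangle))X\big],\qquad\varphi_\eta(\Delta)=\tanh(\eta\Delta)/\eta,\quad\varphi_0(\Delta)=\Delta.$$

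Here $\eta=0,\ 1-2\epsilon,\ 1,\ 1/(1-2\epsilon)$ for IPO, cDPO, DPO and rDPO. For odd $k$ the $k$th Taylor coefficient of $\varphi_\eta$ is $t_k\eta^{k-1}$, where $t_k\ne0$ is that of $\tanh$. The implicit function theorem gives minimisers for all small $\theta$.

Let $k$ be least with $M_k\not\equiv0$ on $\alpha^\perp$. It is odd and at least 3. Fix $u\perp\alpha$ with $M_k(u)\ne0$, and take $\theta=\varepsilon u+s\varepsilon^k\alpha$. Then $\tilde\theta=a\varepsilon u+O(\varepsilon^2)$. Expand $\varphi_\eta$ and $G$. The terms $M_j(\tilde\theta)$ and $M_j(u)$ with $j<k$ vanish, so

$$\partial_\alpha\mathcal L(\tilde\theta)=\varepsilon^k\big[(t_k\eta^{k-1}a^k-G_k)M_k(u)-as\big]+O(\varepsilon^{k+1}).$$

The bracket vanishes at different values of $s$ for different $\eta$. Choose $s$ strictly between the two values, take $\varepsilon>0$ small, and apply (3). □

*Proof of Proposition 1.* Fix an odd $k\ge3$, and choose $F$ with $2F(z)-1=z+z^k$ near $0$. Up to terms free of $\vartheta$ and a factor 2, the loss is $\frac12\mathbb E(\Delta_j(\vartheta)-\Delta_j(\theta)-\Delta_j(\theta)^k)^2$. Its Hessian is $I+O(|\theta|+|\vartheta|)$. Its gradient at $\vartheta=\theta$ is $-\mathbb E[\langle\theta,X\rangle^kX]+O(|\theta|^{k+1})$. Hence

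$$\hat\theta=\theta+\mathbb E[\langle\theta,X\rangle^kX]+O(|\theta|^{k+1}).$$

For $u\perp\alpha$, take $\theta=\varepsilon u+O(\varepsilon^2)$ on the hypersurface $\Delta_0=0$. Then $0=\Delta_0(\hat\theta)=\varepsilon^kM_k(u)+O(\varepsilon^{k+1})$, so $M_k(u)=0$. □

### B.2 Four lemmas

A set of nonzero vectors is *connected* if the graph joining its non-orthogonal pairs is connected. A connected spanning set cannot lie in $U\cup U^\perp$ for a proper nonzero subspace $U$. A *form* is a homogeneous polynomial. It is *radial* if it is a function of $|\theta|^2$.

**Lemma 1 (Non-radial forms).** *Let $f$ be a non-radial form of degree $k$ that is balanced along a connected spanning set. Then:*

*(a) $f$ is not invariant under the rotations of any plane;*

*(b) each plane contains at most $k$ lines along which $f$ is balanced;*

*(c) $f$ is balanced along only finitely many lines.*

*Proof.* (a) Otherwise take a maximal subspace $U$, of dimension at least 2, such that $f$ depends on the component $u\in U$ only through $|u|^2$. It is proper, so some balanced $\alpha$ has the form $\alpha_U+bn$, with $0\ne\alpha_U\in U$, $b>0$ and $n\perp U$ a unit vector.

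Write $f=g(|u|^2,t,w)$, where $t=\langle n,\theta\rangle$ and $w$ holds the remaining coordinates. On $\alpha^\perp$ we have $\langle\alpha_U,u\rangle=-bt$, and so $0=\partial_\alpha f=b(\partial_2g-2t\,\partial_1g)$. Since $\dim U\ge2$, this holds at every triple with $b^2t^2<|\alpha_U|^2|u|^2$, hence identically. Thus $f$ depends only on $|u|^2+t^2$ and $w$. This contradicts maximality.

(b) The derivative of $f$ along the rotation field of a plane is a form of degree $k$, and it is nonzero by (a). If $\alpha$ lies in the plane, the field is parallel to $\alpha$ on $\alpha^\perp$. So each balanced line in the plane gives a distinct linear factor of this form.

(c) The balanced unit vectors form a semialgebraic set. If it is infinite, it contains a non-constant analytic arc $\alpha(t)$ (Bochnak et al., 1998). Let $U$ be the span of the arc, of dimension $r\ge2$.

The coordinates of the arc in $U$ are linearly independent analytic functions, so their Wronskian is nonzero at some point. On a short interval around that point, each function $\langle\alpha(t),u\rangle$ with $0\ne u\in U$ has at most $r-1$ zeros, counted with multiplicity. Take distinct $t_1,\dots,t_{r-1}$ in its interior. The $\alpha(t_i)$ are independent. For nonzero $u_0\in U$ orthogonal to them, the $t_i$ are simple zeros.

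These zeros persist under perturbation. So every $\theta$ near $u_0$ is orthogonal to $r-1$ independent vectors of the arc, and by balance so is $\nabla f(\theta)$. The $U$-components of $\theta$ and $\nabla f(\theta)$ are therefore parallel on an open set, hence everywhere. Then $f$ is invariant under the rotations of $U$, which contradicts (a). □

Suppose now that $\nu$ lies on finitely many lines and is balanced along each. Call them *root lines*. For a root line $L$ put $w_L(s)=\int_L|X|^s\,d\nu>0$. Its *roots* are its two vectors of length $(w_L(4)/w_L(2))^{1/2}$. The restriction of $\nu$ to a plane is balanced along every root line in that plane. If those lines have angles $\phi_1,\dots,\phi_m$, and $\phi_{ij}=\phi_j-\phi_i$, this gives

$$\sum_jw_j(s)\cos\phi_{ij}\sin^{s-1}\phi_{ij}=0\qquad\text{for all }i\text{ and all even }s\ge2.\tag{4}$$

Define

$$K(\phi)=\cos^2\phi\,\sin^2\phi\,(4\cos^2\phi-1)=\tfrac18(1+\cos2\phi-\cos4\phi-\cos6\phi).$$

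**Lemma 2 (Planes).** *Let a plane contain exactly $m\ge2$ root lines.*

*(a) If $m=2$, they are orthogonal.*

*(b) If $m=3$, their roots, with suitable signs, are the sides of an acute triangle. In particular, if two non-parallel roots of the plane have negative inner product, their sum is a root.*

*(c) In all cases $E=\sum_{i,j}w_i(4)w_j(4)K(\phi_{ij})\ge0$.*

*Proof.* For $m=2$, equation (4) gives $\cos\phi_{12}=0$, and $E=0$.

For $m=3$, let $A,B,C$ be the consecutive angles, which sum to $\pi$. Name each line after the angle it does not bound. Then (4) reads $w_B\cos C\sin^{s-1}C=w_C\cos B\sin^{s-1}B$, and cyclically. The three cosines have one sign, so the angles are acute, and $w_A(s)=c_s\cos A\sin^{s-1}A$ with $c_s$ common to the three lines. The root lengths are proportional to $\sin A,\sin B,\sin C$, and the law of sines gives (b).

Substituting the weights for $s=4$ shows that $E$ is a positive multiple of

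$$\sum_{\phi\in\{A,B,C\}}(3\cot\phi-2\sin2\phi).$$

The summand is convex on $(0,\pi/2)$ and vanishes at $\pi/3$. Jensen's inequality gives $E\ge0$. This step used (4) only for $s=4$.

For $m=4$, order the angles increasingly in $[0,\pi)$. The skew matrix in (4) is singular, so its Pfaffian vanishes for every even $s$. Ptolemy's identity

$$\sin\phi_{13}\sin\phi_{24}=\sin\phi_{12}\sin\phi_{34}+\sin\phi_{14}\sin\phi_{23}$$

shows that the first product is strictly the largest. Letting $s\to\infty$ in the Pfaffian gives $\cos\phi_{13}\cos\phi_{24}=0$.

Rotate and relabel so that $\phi_1=0$ and $\phi_3=\pi/2$. Dividing the equations for $i=1$ and $i=3$ at $s=4$ gives $\tan^2\phi_2=\tan^2\phi_4$. So $\phi_4=\pi-\phi_2$, and then $w_2(4)=w_4(4)$. Scale these two weights to 1, and write $w_i=w_i(4)$. Exchanging the axes if needed, assume $\phi=\phi_2\le\pi/4$. The equation for $i=2$ and the energy are

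$$w_3=w_1\tan^2\phi+8\cos2\phi\sin^2\phi,\qquad E=4w_1K(\phi)+4w_3K(\tfrac\pi2-\phi)+2K(2\phi).$$

Along this relation $E$ is affine in $w_1$, with slope $4\sin^2\phi\,[4(\cos^4\phi+\sin^4\phi)-1]>0$. At $w_1=0$ the remaining two or three lines satisfy (4) for $s=4$, so $E\ge0$ there.

For $m\ge5$, Lemma 1(b) shows that the fourth-moment form of the plane is radial. Thus $z_k=\sum_jw_j(4)e^{2\mathrm ik\phi_j}$ vanishes for $k=1,2$. Hence $8E=z_0^2-|z_3|^2\ge0$. □

For the next lemma, let $e_1,\dots,e_d$ be orthogonal with $|e_i|^2=1/\mu_i$. Put $x_i=\langle e_i,\theta\rangle$, $D_i=\partial_{e_i}=\mu_i^{-1}\partial/\partial x_i$ and $p_k=\sum_i\mu_ix_i^k$. Then $D_ip_k=kx_i^{k-1}$.

**Lemma 3 (Power sums).** *A form $g$ of degree $k<d$ that is balanced along every $e_i-e_l$ is a polynomial in $p_1,\dots,p_k$.*

*Proof.* Use induction on $k$, the case $k=0$ being trivial. Solve the Vandermonde system $D_ig=\sum_{j=0}^{d-1}a_jx_i^j$ by Cramer's rule. Each numerator vanishes on every hyperplane $x_i=x_l$, so it is divisible by the determinant. Hence $a_j$ is a form of degree $k-1-j$, and it is zero for $j\ge k$.

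Now $\mathrm dg=\sum_ja_j\,\mathrm dp_{j+1}/(j+1)$. Applying $\mathrm d$ and wedging with the other $\mathrm dp$'s gives $\mathrm da_j\wedge\mathrm dp_1\wedge\dots\wedge\mathrm dp_k=0$. So any $k+1$ of the rows $(D_ia_j,1,x_i,\dots,x_i^{k-1})$ are dependent. Take rows $i$, $l$ and $k-1$ others at a generic point of $x_i=x_l$. Subtracting row $l$ from row $i$ gives $(D_i-D_l)a_j=0$ there.

By induction each $a_j$ is a polynomial in the power sums. Euler's identity $kg=\sum_ja_jp_{j+1}$ finishes the proof. □

**Lemma 4 (Diagonal cubics).** *Let $z_1,\dots,z_r$ be independent linear forms and let all $c_i\ne0$. If $\sum_ic_iz_i^3$ vanishes on a subspace of codimension $q$, then $r\le2q$.*

*Proof.* The image $L\subset\mathbb R^r$ of the subspace has dimension at least $r-q$. Let $I$ index the coordinates that do not vanish identically on $L$, and choose $\zeta\in L$ that is nonzero in all of them. By polarisation, $L$ is totally isotropic for the nondegenerate form $\sum_{i\in I}c_i\zeta_iz_iz_i'$. So $\dim L\le r/2$. □

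### B.3 Proof of Theorem 2

Theorem 1 gives (iii) ⇒ (ii) ⇒ (i) ⇒ (iii).

**(iv) implies (iii).** Case (E) is immediate. In the other cases put $x_i=\langle v_i,\theta\rangle$ and $p_k=\sum\mu_ix_i^k$, and let $D_i=\mu_i^{-1}\partial/\partial x_i$. Write $\rho_k,\tau_k$ for moments.

In (B), and in (S) with $\rho=0$, we have for even $k$

$$f_k=\tfrac12\rho_k\sum_{i,j}\mu_i\mu_j\big[(x_i+x_j)^k+(x_i-x_j)^k\big]+\tau_kp_k.$$

This is a polynomial in the even power sums. Also $|\theta|^2=f_2$ is proportional to $p_2$. So the normal derivatives to the hyperplanes $x_i=0$ and $x_i=\pm x_j$ are $D_i$ and $D_i\mp D_j$. They annihilate the even power sums on those hyperplanes.

In (A), translate the $v_i$ so that $\sum\mu_iv_i=0$. This identifies $\mathbb R^d$ with $\{p_1=0\}$. Now $f_k=\frac12\rho_k\sum_{i,j}\mu_i\mu_j(x_i-x_j)^k$ is a polynomial in the power sums, and $f_2$ is proportional to $p_2$. The same argument applies to $D_i-D_j$, which is tangent to $\{p_1=0\}$.

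**Dimension eight.** The uniform law on the suitably scaled roots of $E_8$ is invariant under the reflection in each root, so it is balanced along each. Its support is irreducible and finite, and it lies on $120>8^2$ lines. It is therefore not in (iv).

**(iii) implies (iv).** We proceed in eight steps.

*Step 1: a disconnected support is a star.* Suppose the nonzero support has at least two connected components. Their spans $V_j$ give an orthogonal decomposition of $\mathbb R^d$. Take $\alpha\in\mathcal E$ lying in no single $V_j$, with component $\alpha_1\ne0$ in $V_1$.

For $X\in V_1\setminus\mathbb R\alpha_1$, the line $X+\mathbb R\alpha$ meets $\bigcup V_j$ only at $X$. Balance forces $\langle\alpha,X\rangle=0$ for almost all such $X$. So this component of the support lies in $\mathbb R\alpha_1\cup\alpha_1^\perp$, and $V_1=\mathbb R\alpha_1$.

If $\alpha$ had three nonzero components, the same argument would apply to $X\in V_1\setminus\{0\}$ and give a contradiction. So, after relabelling, $\alpha=\alpha_1+\alpha_2$. The points $r\alpha_1$ and $-r\alpha_2$ have the same projection. Balance says that the two measures in the variable $r$ are proportional.

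By irreducibility, such vectors $\alpha$ connect all the $V_j$, so every $V_j$ is a line. Choose $v_j\in V_j$ of length $(w_{V_j}(4)/w_{V_j}(2))^{1/2}$. Proportionality gives $|\alpha_1|/|v_1|=|\alpha_2|/|v_2|$. Hence $\alpha$ is a multiple of $v_1\pm v_2$, and the measures on all the lines are proportional in the units $v_j$. This is (S).

*Step 2: the fourth moment is not radial.* From now on the support is connected. If every $f_k$ is radial, then $\nu$ is rotation invariant, which is (E). Otherwise Lemma 1(c) shows that $\nu$ lies on finitely many lines, and Lemma 2 applies.

Suppose $f_4$ is radial. Let $n_i$ be unit vectors on the root lines, and normalise $w_i=w_i(4)$ to sum to 1. Then $\sum w_i\langle n_i,\theta\rangle^4=3|\theta|^4/(d(d+2))$. Taking the Laplacian gives $\sum w_i\langle n_i,\theta\rangle^2=|\theta|^2/d$. With $m_k=\sum_{i,j}w_iw_j\langle n_i,n_j\rangle^k$ we have

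$$m_2=\frac1d,\qquad m_4=\frac3{d(d+2)},\qquad m_6\ge\frac{15}{d(d+2)(d+4)}.$$

The last inequality holds for every probability measure on the sphere (Sidel'nikov, 1974).

Two distinct root lines lie in exactly one plane, and $K(0)=0$. Summing Lemma 2(c) over planes gives

$$0\le-4m_6+5m_4-m_2\le\frac{(d-1)(8-d)}{d(d+2)(d+4)}.$$

This is impossible for $d\ge9$. So $f=f_4$ is not radial.

*Step 3: a hyperplane with a nonzero cubic.* Call a subspace *connected* if it is spanned by a connected set of roots. The set of all its roots is then connected. We claim that some connected hyperplane $U$ has $\nabla f(U)\not\subset U$.

First, each connected $W$ with $1\le\dim W\le d-2$ is the intersection of two connected subspaces of the next dimension. To see this, take a root $\gamma\notin W\cup W^\perp$ and put $W_1=W+\mathbb R\gamma$. Take a root $\beta\notin W_1\cup W_1^\perp$. If $\beta\notin W^\perp$, use $W+\mathbb R\beta$ as the second subspace. Otherwise $\langle\beta,\gamma\rangle\ne0$. Lemma 2(a) then gives a third root line in their plane. It lies in neither $W_1$ nor $W^\perp$, and we use it in place of $\beta$.

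Suppose the claim fails. By downward induction, $\nabla f(W)\subset W$ for every connected $W$, including the root lines. Fix a unit vector $\alpha$ on a root line, and write $\theta=s\alpha+u$ with $u\perp\alpha$. Balance removes the term of $f$ that is linear in $s$. The condition $\nabla f(\alpha)\in\mathbb R\alpha$ removes the cubic term. So

$$f=f(u)+s^2Q(u)+bs^4$$

for a quadratic form $Q$. In particular $f$ is invariant under the reflection in each root.

The projection on $\alpha^\perp$ of any root $\beta\notin\mathbb R\alpha$ is an eigenvector of $Q$. If $\beta\perp\alpha$, this follows from reflection invariance. Otherwise their plane is connected, and it follows from the coefficient of $s^2$ in $\nabla f$ on that plane.

Suppose $Q$ is not scalar. Split $\alpha^\perp$ into an eigenspace $V_1$ and its orthogonal complement $V_2$. Every root projects into one of them. For $j=1,2$ there is a root $\beta_j$, not orthogonal to $\alpha$, with a nonzero projection in $V_j$. Otherwise all roots would lie in $V_j\cup V_j^\perp$. Now $\langle\beta_1,\beta_2\rangle\ne0$, and a third root line in their plane projects into neither $V_j$. This contradiction shows that $Q$ is scalar.

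Thus $\partial_\alpha f=c_\alpha\langle\alpha,\theta\rangle|\theta|^2+b_\alpha\langle\alpha,\theta\rangle^3$. Compare $\partial_\beta\partial_\alpha f$ with $\partial_\alpha\partial_\beta f$ for two non-orthogonal root lines. At $\theta$ orthogonal to both we get $c_\alpha=c_\beta$. What remains is $b_\alpha\langle\alpha,\theta\rangle^2=b_\beta\langle\beta,\theta\rangle^2$, so $b_\alpha=0$. By connectedness $\nabla f=c|\theta|^2\theta$, which contradicts Step 2.

Fix such a hyperplane $U$, with unit normal $\omega$. The cubic $C=\partial_\omega f|_U$ is nonzero. It is balanced along each root $\alpha\in U$, as one sees by differentiating $\partial_\alpha f=0$ along $\omega\in\alpha^\perp$.

*Step 4: the roots in $U$ are the edges of a simplex.* By Lemma 1(b) applied to $C$, each plane in $U$ has at most three root lines. Identify vectors in $U$ with linear forms, and write $\partial_\alpha C=\alpha\,q_\alpha$ with $q_\alpha=q_{-\alpha}$ linear.

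Let $\alpha,\beta$ be non-parallel roots with $\langle\alpha,\beta\rangle<0$. By Lemma 2, $\alpha+\beta$ is a root. The identity $(\alpha+\beta)q_{\alpha+\beta}=\alpha q_\alpha+\beta q_\beta$ gives a scalar $k$ with

$$q_{\alpha+\beta}=q_\alpha-k\beta,\qquad q_\beta=q_\alpha-k(\alpha+\beta).\tag{5}$$

Exchanging $\alpha$ and $\beta$ changes the sign of $k$. The rotation field $\beta\,\partial_\alpha-\alpha\,\partial_\beta$ sends $C$ to $k\,\alpha\beta(\alpha+\beta)$. So $|k|$ depends only on the plane, and $k\ne0$ by Lemma 1(a).

Take a second such plane through $\alpha$, with root $\gamma$ and scalar $k'$. Since $|\alpha|^2\ne0$, one of $\beta,\alpha+\beta$ is not orthogonal to one of $\gamma,\alpha+\gamma$. By (5), the difference of the $q$'s of that pair lies in the span of the pair. Compute this difference from (5) in the two planes through $\alpha$, and use the independence of $\alpha,\beta,\gamma$. The pairs $(\beta,\gamma)$ and $(\alpha+\beta,\alpha+\gamma)$ force $k=k'$. The other two pairs force $k=-k'$. By connectedness $|k|$ is constant, and we rescale $C$ to make it 1.

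Regard each root line in $U$ as an edge with endpoints $(q_\alpha\pm\alpha)/2$. By (5), two non-orthogonal root lines share an endpoint, and the third line of their plane completes the triangle. In particular, disjoint edges are orthogonal.

This graph is complete. Take a maximal clique with at least one edge. If some edge is not inside it, connectedness gives an edge $a_ia_l$, with $a_l$ outside, that is not orthogonal to an edge $a_ia_j$ inside. For any other clique vertex $a_n$, orthogonality of disjoint edges gives

$$\langle a_i-a_l,a_i-a_n\rangle=\langle a_i-a_l,a_i-a_j\rangle\ne0.$$

So $a_l$ is joined to the whole clique, which contradicts maximality.

By the same orthogonality, $\langle a_i-a_j,a_i-a_l\rangle$ depends only on $i$ for distinct $i,j,l$. It is positive by Lemma 2(b), and we call it $1/\mu_i$. The differences $a_i-a_j$ then have the same Gram matrix as the differences of orthogonal vectors of squared lengths $1/\mu_i$. So the vertices are affinely independent, and there are $d$ of them.

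From here on only the lines matter. Rescale the $a_i$ so that $\sum\mu_i=1$, and put $e_i=a_i-\sum_j\mu_ja_j+\omega$. Then $\langle e_i,e_j\rangle=\delta_{ij}/\mu_i$ and $\omega=\sum\mu_ie_i$. The root lines in $U$ are exactly the lines $\mathbb R(e_i-e_j)$.

*Step 5: the form of $f$.* Use the notation of Lemma 3, with $t=p_1=\langle\omega,\theta\rangle$ and $p_2=|\theta|^2$. The lemma gives

$$f=a\,p_4+b\,tp_3+c\,t^2|\theta|^2+c't^4+c''|\theta|^4.$$

On $U$ we have $\partial_\omega f=(4a+b)p_3$, so $4a+b\ne0$.

Let $\beta$ span a root line outside $U$, scaled so that $\langle\omega,\beta\rangle=1$. On $U\cap\beta^\perp$, balance reads

$$\sum_i\mu_i(4a\langle e_i,\beta\rangle+b)x_i^3=0.$$

By Lemma 4 at most four of these coefficients are nonzero. Hence $a\ne0$ and $\beta\ne\omega$, since otherwise all $d$ of them would be nonzero.

Divide $f$ by $a$, so that $a=1$. Put $h=1+b/4\ne0$ and $v_i=e_i+(h-1)\omega$. The $v_i$ form a basis, with

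$$\langle v_i,v_j\rangle=\delta_{ij}/\mu_i+h^2-1,\qquad\langle v_i,\omega\rangle=h,\qquad h\omega=\sum\mu_iv_i.$$

With $z_i=\langle v_i,\theta\rangle$ and new constants,

$$f=\sum\mu_iz_i^4+c\,t^2|\theta|^2+c't^4+c''|\theta|^4.$$

At most four of the numbers $b_i=\langle v_i,\beta\rangle$ are nonzero, and at least one is. On $\beta^\perp$,

$$\sum\mu_ib_iz_i^3+c't^3+\tfrac c2\,t|\theta|^2=0.\tag{6}$$

Choose $u\ne0$ orthogonal to $\beta$, to $\omega$ and to the $v_i$ with $b_i\ne0$. These are at most six conditions. Choose $\theta\in\beta^\perp$ with $t\ne0$. The coefficient of $s^2$ in (6) at $\theta+su$ shows that $c=0$.

*Step 6: the roots outside $U$.* Now (6) is a nonzero diagonal cubic in independent linear forms, and it vanishes on $\beta^\perp$. By Lemma 4 it has at most two terms. Since $\langle\beta,\theta\rangle$ divides it, $\beta$ is a combination of the vectors that occur in it. The constant $c'$ does not depend on $\beta$, so there are two cases.

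*Case A: $c'\ne0$.* Then $\beta=pv_i+q\omega$ with $p\ne0$. For $l\ne i$ we have $0=b_l=p(h^2-1)+qh$. So $\beta$ is parallel to $v_i-v_0$, where $v_0=(h-1/h)\omega$. Moreover

$$\langle v_i-v_0,v_j-v_0\rangle=\delta_{ij}/\mu_i+h^{-2}-1.$$

At least one line $\mathbb R(v_i-v_0)$ is a root line. It is not orthogonal to $v_i-v_j$. By Lemma 2, $\mathbb R(v_j-v_0)$ is also a root line and the triangle $v_0v_iv_j$ is acute. So all the $v_i-v_j$ with $0\le i<j\le d$ span root lines, and $1/\mu_0:=h^{-2}-1$ is positive. We now have $\langle v_j-v_i,v_j-v_l\rangle=1/\mu_j$ for all distinct indices in $\{0,\dots,d\}$.

*Case B: $c'=0$.* Then $\beta=pv_i+qv_j$, and $p+q\ne0$ because $\beta\notin U$. For any other index $l$ we have $0=b_l=(p+q)(h^2-1)$. So $h^2=1$ and the $v_i$ are orthogonal. The cubic (6) is now $pz_i^3+qz_j^3$. It vanishes at $(z_i,z_j)=(q,-p)$, so $pq=0$ or $p=q$. Every root line is thus spanned by some $v_i$ or $v_i\pm v_j$.

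*Step 7: the weights.* Let $\nu_{ij}^\pm$ be the measure that $\nu$ induces on $r$ along the line $\{r(v_i\pm v_j)\}$. The points $r(v_i-v_j)$ and $r(v_i-v_l)$ have the same projection along $v_j-v_l$. Their inner products with that vector are $-r/\mu_j$ and $r/\mu_l$. Balance gives $\nu^-_{ij}/\mu_j=\nu^-_{il}/\mu_l$. Hence $\nu^-_{ij}=\mu_i\mu_j\rho$ for one measure $\rho$. In Case A this is the law in (A).

In Case B the same argument gives $\nu^+_{ij}=\mu_i\mu_j\rho^+$. Suppose $\rho^+=0$. Then some $v_i$ spans a root line. The plane of $v_i$ and $v_j$ would contain either just two non-orthogonal root lines, or three that include an orthogonal pair. Both contradict Lemma 2. So every $v_j+v_l$ spans a root line. Balance along it, applied to $r(v_i-v_j)$ and $r(v_i+v_l)$, gives $\rho^+=\rho$.

Let $\nu_i$ be the measure on $r$ along $\{rv_i\}$, and let $\rho'$ be the image of $\rho$ under $r\mapsto2r$. The points $rv_i$, $rv_j$ and $\frac r2(v_i+v_j)$ have the same projection along $v_i-v_j$. Balance gives

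$$\nu_i/\mu_i-\nu_j/\mu_j+\tfrac12(\mu_j-\mu_i)\rho'=0.$$

So $\tau=\nu_i/\mu_i-\frac12\mu_i\rho'$ does not depend on $i$. This is the law in (B).

*Step 8: the comparisons.* Let $\alpha\in\mathcal E$. If a root line is neither parallel nor orthogonal to $\alpha$, balance requires a second root line, not parallel to $\alpha$, in the plane they span. Such a first line exists by connectedness. So $\alpha$ is a combination of two roots.

Write $\alpha=\sum\alpha_iv_i$, with coefficients summing to zero in Case A. At most four coefficients are nonzero. Choose $i,l$ with $\alpha_i\ne0=\alpha_l$. Then $\langle\alpha,v_i-v_l\rangle=\alpha_i/\mu_i\ne0$. Hence $v_i-v_l+s\alpha$ lies on a root line for some $s\ne0$. Its coefficient of $v_l$ is $-1$. In Case A it therefore equals $v_j-v_l$ for some $j$. In Case B it equals $-v_l$ or $-v_l\pm v_j$. Solving for $\alpha$ gives the stated form. □

### B.4 Proof of Theorem 3

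Constants $c,C$ depend only on $\kappa$. Write $\theta=\kappa Z/\sqrt d$ with $Z$ standard Gaussian, and put $g(z)=\tanh(\kappa z/2)$. DPO returns $\theta$. IPO returns a positive multiple of $\mathbb E_x[g(\langle Z,x\rangle)x]$.

For a unit vector $\alpha$ write $Z=s\alpha+u$ with $u\perp\alpha$. Abbreviate $a=\langle\alpha,x\rangle$, $a'=\langle\alpha,x'\rangle$ and $r=\langle x,x'\rangle$. Define

$$H(s,u)=d\,\mathbb E_x[a\,g(\langle u,x\rangle+sa)],\qquad\xi(u)=H(0,u).$$

The two methods give $\alpha$ the signs of $s$ and of $H(s,u)$.

Norms $\|\cdot\|_p$ are taken over $u$. The average $\mathbb E_\alpha$ is over $\alpha$ distributed as $x$. Since $d\,\mathbb Exx^\top=I$,

$$\mathbb E_\alpha[aa']=r/d,\qquad d^2\,\mathbb E[aa'r^3]=D^2,\qquad d^2\,\mathbb E[a^2a'^2r^2]=\lambda D^2.\tag{7}$$

The inequality $2a^2a'^2\le a^4+a'^4$ gives $\lambda\le1$.

*Step 1: reduction to $\xi$.* The function $H(\cdot,u)$ has a unique zero $s^*(u)$, and

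$$0<\partial_sH=d\,\mathbb E_x[a^2g'(\langle u,x\rangle+sa)]\le\kappa/2.$$

The methods disagree when $s$ lies between $0$ and $s^*$. So $\pi(\alpha)$ is within absolute constant factors of $\mathbb E\min(1,|s^*|)$. Also $|s^*|\ge2|\xi|/\kappa$.

For the other direction use $g'(z)\ge\frac\kappa2e^{-\kappa|z|}$. For $|s|\le1$ it gives $\partial_sH\ge m(u)$, where $m(u)=\frac\kappa2\,d\,\mathbb E_x[a^2e^{-\kappa(|\langle u,x\rangle|+1)}]$. Hence $\min(1,|s^*|)\le|\xi|/m$. Since $d\,\mathbb E_xa^2=1$, Jensen's inequality gives $\mathbb E\,m^{-2}\le C$. Therefore

$$c\,\mathbb E\min(1,|\xi|)\le\pi(\alpha)\le C\|\xi\|_2.\tag{8}$$

*Step 2: the upper bound.* Let $h(s)=H(s,\cdot)-\mathbb E_uH(s,u)$. Since $\xi$ is odd, $h(0)=\xi$. The fundamental theorem of calculus gives

$$\|\xi\|_2^2\le2\int_0^1\big(\|h(s)\|_2^2+\|h'(s)\|_2^2\big)\,ds\le C\,\mathbb E_s\big(\|h(s)\|_2^2+\|h'(s)\|_2^2\big).$$

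Let $g_k$ and $g_k'$ be the coefficients of $g$ and $g'$ in the orthonormal Hermite basis. The function $g$ is odd and $g'$ is even. The linear part of $H$ is $g_1s$. Hence

$$\mathbb E_s\|h\|_2^2\le\mathbb E(H-g_1s)^2=\sum_{k\ge3\text{ odd}}g_k^2\,d^2\,\mathbb E_{x,x'}[aa'r^k],$$

$$\mathbb E_s\|h'\|_2^2\le\operatorname{Var}(\partial_sH)=\sum_{k\ge2\text{ even}}g_k'^2\,d^2\,\mathbb E_{x,x'}[a^2a'^2r^k].$$

Average over $\alpha$, and use (7) and $|r|\le1$. The first sum becomes at most $D^2$, and the second at most $\kappa^2\lambda D^2/4$. Thus

$$\mathbb E_\alpha\|\xi\|_2^2\le CD^2.\tag{9}$$

Together with (8), this proves (a).

*Step 3: the cubic part of $\xi$.* The Fourier transform of $\operatorname{sech}^2$ is positive. So $-g'''(z)=\int\cos(\omega z)\,dn(\omega)$ for a finite positive measure $n$, with $\int\omega^2dn/\int dn=-g^{(5)}(0)/g'''(0)=2\kappa^2$. For a standard normal $\zeta$ and $t\in[0,1]$, put

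$$b(t)=\frac{\mathbb E\,g'''(\sqrt{1-t}\,\zeta)}{\mathbb E\,g'''(\zeta)}=\frac{\int e^{-(1-t)\omega^2/2}\,dn}{\int e^{-\omega^2/2}\,dn}.$$

This function is increasing and convex, with $b(0)=1$. Jensen's inequality gives $b(1)\le e^{\kappa^2}$. So $0\le b(t)-1\le(e^{\kappa^2}-1)t$.

Let $\xi_3$ be the component of $\xi$ of Hermite degree three. Since $|x_\perp|^2=1-a^2$,

$$\|\xi_3\|_2=\frac{|\mathbb E\,g'''(\zeta)|}{\sqrt6}\,\|S\|,\qquad S=d\,\mathbb E_x[a\,b(a^2)\,x_\perp^{\otimes3}],$$

where tensors carry the Frobenius norm.

Put $S_0=d\,\mathbb E_x[a\,x_\perp^{\otimes3}]$ and $W=d\,\mathbb E_x[a\,x^{\otimes3}]$. The tensor $S_0$ is $W$ with each of its three slots projected on $\alpha^\perp$. So $\|S_0\|^2\ge\|W\|^2-3\|W(\alpha,\cdot,\cdot)\|^2$. By (7),

$$\mathbb E_\alpha\|S_0\|^2\ge(1-3\lambda)D^2.$$

The difference $S-S_0$ is the same projection of $d\,\mathbb E_x[a(b(a^2)-1)\mathbf 1_{x\ne\pm\alpha}\,x^{\otimes3}]$. Where the indicators are nonzero we have $|aa'r|\le\chi^2$. Hence

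$$\mathbb E_\alpha\|S-S_0\|^2\le(e^{\kappa^2}-1)^2\chi^2\lambda D^2.$$

The triangle inequality gives $\mathbb E_\alpha\|\xi_3\|_2^2\ge c\,\delta^2D^2$.

*Step 4: the lower bound.* Gaussian hypercontractivity gives $\|\xi_3\|_4\le3^{3/2}\|\xi_3\|_2$ (Janson, 1997). By Hölder's inequality,

$$\|\xi_3\|_2^2=\mathbb E[\xi\xi_3]\le\|\xi\|_1^{1/2}\|\xi\|_2^{1/2}\|\xi_3\|_4.$$

So $\|\xi_3\|_2^2\le27\|\xi\|_1\|\xi\|_2$. Average over $\alpha$, and apply Cauchy–Schwarz, Step 3 and (9). This gives

$$(\mathbb E_\alpha\|\xi\|_1^2)^{1/2}\ge c\,\delta^2D.$$

It remains to truncate. The matrix $d\,\mathbb E_x[g'(\langle u,x\rangle)xx^\top]$ has norm at most $\kappa/2$, so $|\nabla\xi|\le\kappa/2$. The Gaussian Poincaré inequality gives $\|\xi\|_2\le\kappa/2$. For any $T\ge1$,

$$\|\xi\|_1\le T\,\mathbb E\min(1,|\xi|)+\frac{\|\xi\|_2^2}T\le CT\,\pi(\alpha)+\frac\kappa{2T}\|\xi\|_2.$$

Take the root mean square over $\alpha$ and use (9). We get $c\,\delta^2D\le CT\bar\pi+CD/T$. Choosing $T$ to be a large constant multiple of $\delta^{-2}$ proves (b).

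Finally, a design on $N$ lines has $\mathbb E\,r^4\ge\Pr(x'=\pm x)\ge1/N$. So $D^2\ge d/N$. □

### B.5 The examples of Section 5

On the sphere, $\mathbb E[\langle\alpha,x\rangle^2xx^\top]=(I+2\alpha\alpha^\top)/(d(d+2))$. This matrix has squared norm $(d+8)/(d(d+2))^2$. Also $\mathbb E\,r^4=3/(d(d+2))$. Hence $\lambda=(d+8)/(3d+6)$.

In general, let $P$ be the operator on $L^2(\nu)$ with kernel $d\langle x,x'\rangle^2$. Then $D^2=\operatorname{tr}P^2/d$ and $\lambda=\operatorname{tr}P^3/\operatorname{tr}P^2$. For the uniform law on $k$ of the bases in Section 5, the nonzero eigenvalues of $P$ are $1$, once, and $1/k$, with multiplicity $k(d-1)$. So $D^2\le1/k+1/d$, $\lambda\le1/k+k/d$ and $\chi=d^{-1/2}$. For $8\le k\le d/8$ this gives $\delta\ge\frac12-(e^{\kappa^2}-1)/(2\sqrt d)$. Theorem 3 then gives $\bar\pi=\Theta_\kappa(\sqrt{d/N})$ for all sufficiently large $d$ that are powers of 4.
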